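\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Long-Run Control of\\
Markov Decision Processes with Noisy State Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a Markov Decision Process (MDP) observed through a
confusion matrix can be controlled near-optimally in the long run, and when an
estimate of that matrix is enough to do so. Let $p$ be the smallest positive
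transition probability, and let $K$ be the least factor by which a reading is
more likely in the correct state than in a wrong one. We prove that $Kp=1$ is a
sharp threshold. For $Kp>1$, with no ergodicity assumption, two dynamic programs
of horizon $N$ approximate the optimal average reward with an error that decays
polynomially in $N$. The value is H\"older continuous in the confusion matrix,
and a controller designed from an estimate is near-optimal. For $Kp=1$, no
algorithm approximates the value, the value can be discontinuous, and no
accuracy of estimation need suffice. Undecidability holds for every fixed
probability of sensor error, however small. The positive results extend to a
class of partially observable MDPs that strictly contains the revealing ones.
\end{abstract}

\section{Introduction}
Robots, maintenance systems and treatment plans all act on sensor readings that
are usually right and occasionally wrong. The basic model of this situation is
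an MDP whose state is seen through a confusion matrix, a special case of a
partially observable MDP (POMDP) \cite{ss,klc}. Afsharrad and Lall \cite{al}
study how to estimate the confusion matrix, with the aim of making decisions
reliable. Two further things are needed for that aim: one must be able to compute
a good controller from the matrix, and the controller must remain good when the
matrix is slightly wrong. Over a finite horizon both are possible, and
informative sensors even allow quasipolynomial-time planning and learning
\cite{gmr1,gmr2}. Over an infinite undiscounted horizon, rare sensor errors can
add up to certain failure. For general POMDPs the optimal average reward cannot
be approximated by any algorithm \cite{cl,mhc}, and it can be discontinuous in
the model \cite{csz}.

This has prompted a search for solvable classes. Approximation algorithms are
known under ergodicity assumptions \cite{clsz}, for reachability in
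posterior-deterministic POMDPs \cite{fgkpv}, and for revealing POMDPs
\cite{bfg,acls}, whose average reward was recently shown to be EXPTIME-complete
to approximate \cite{acl}. These classes miss the ordinary noisy sensor attached
to general dynamics. Such a system may have traps, its state does not stay known
once known, and no reading ever identifies the state with certainty.

In this work, we find the exact sensor quality at which long-run control becomes
solvable. We first introduce \emph{the method of confirming observations}. It
replaces exact revelation of the state by a finite likelihood ratio, and gives an
explicit polynomial convergence rate for undiscounted value iteration. From this
we obtain an approximation algorithm for the average reward, and a guarantee for
controllers designed from an estimated confusion matrix. We then show that these
conclusions fail as soon as the strict inequality in our condition becomes an
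equality.

\section{Problem Formulation}
The MDP has states $S=\{1,\dots,n\}$, a finite action set $A$, transition
matrices $P(a)$ and rewards $r(s,a)\in[0,1]$. The initial state $s_0$ has
distribution $x$. After the action $a_t$ the state moves to $s_{t+1}$, and the
controller sees only a reading $y_{t+1}$, where $\Prob[y_t=j\mid s_t=i]=C_{ij}$.
The confusion matrix $C$ has positive entries, so no reading rules out any state.
Its \emph{contrast} is
\[
K(C)=\min_{i\ne j}C_{jj}/C_{ij}.
\]
The \emph{symmetric sensor} $C^K$ has diagonal entries $K/(K+n-1)$ and
off-diagonal entries $1/(K+n-1)$. A strategy $\sigma$ chooses actions, possibly
at random, from past actions and readings. Its gain and the optimal value are
\[
G(\sigma,x)=\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{t<N}r(s_t,a_t),
\qquad V(x)=\sup_\sigma G(\sigma,x).
\]
The probability of reaching an absorbing target is a special case.

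Put $M_{a,y}(i,j)=P(a)_{ij}C_{jy}$. A general finite POMDP is any finite family
of nonnegative matrices $M_{a,y}$ with $\sum_yM_{a,y}$ stochastic for each $a$,
and we prove the positive results in that form. Beliefs are nonnegative row
vectors, not necessarily normalized. We write $x(T)=\sum_{i\in T}x_i$ and
$|x|=x(S)$. The set of distributions on $T\subseteq S$ is $\Delta(T)$, and $e_s$
is the point mass at $s$. A \emph{word} $u$ is a sequence of pairs $(a,y)$. It
has length $|u|$, prefixes $u_{\le t}$ and product matrix $M_u$. We write
$T\cdot u$ for the set of $j$ with $M_u(i,j)>0$ for some $i\in T$.

A \emph{value function} is a function $f(x)=\sup_\alpha x\alpha$, where $\alpha$
ranges over a nonempty set of columns in $[0,1]^n$ \cite{ss}. It is homogeneous,
subadditive, monotone and $1$-Lipschitz in $\ell_1$. The Bellman operators
\[
\cB_af(x)=\sum_yf(xM_{a,y}),\qquad \cB f=\max_a\cB_af
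\]
preserve value functions. A deterministic $t$-step strategy generates one word
for each sequence of $t$ readings, and the sum of $M_u$ over these words is
stochastic. The quantity $\cB^tf(x)$ is the maximum of $\sum_uf(xM_u)$ over such
strategies. We use two published results.

\begin{fact}[\cite{csz}, with \cite{rsv,vz}]\label{f:mem}
In every finite POMDP, $V(x)$ is the supremum of $G(\sigma,x)$ over deterministic
finite-memory strategies.
\end{fact}

\begin{fact}[\cite{cl,mhc}]\label{f:pfa}
For a probabilistic finite automaton with rational probabilities, let $\val$ be
the supremum of the acceptance probability over all inputs. No algorithm
distinguishes $\val>0.99$ from $\val\le0.01$.
\end{fact}

\section{Main Results}
\subsection{The Threshold}
\begin{theorem}\label{t:main}
Fix rationals $K\ge1$ and $0<p\le1/2$. Consider the rational instances with
contrast at least $K$ and all positive transition probabilities at least $p$.
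There is an algorithm that, given such an instance and $\eps>0$, computes $V(x)$
to within $\eps$ if and only if $Kp>1$.
\end{theorem}
This follows from Theorems \ref{t:avg} and \ref{t:hard} below. For example,
systems driven by fair coin flips are solvable at every contrast above $2$, and
undecidable at contrast $2$.

\subsection{The Method of Confirming Observations}
Suppose the sensor reports a possible state trajectory step by step. The dynamics
multiply the weight of that trajectory by at least $p$ per step, and the sensor
favors it by at least $K$. When $Kp>1$, it therefore outgrows the total weight of
all trajectories that avoid it. The next definition isolates this property.

\begin{definition}
Let $b\ge2$ be an integer and $\lambda=1+1/b$. A POMDP is \emph{$b$-confirmable}
if all positive entries of its matrices are at least $1/b$ and, whenever
$M_{a,y}(i,j)>0$, there is a \emph{confirming} observation $y'$ such that
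\begin{enumerate}[label=(C\arabic*)]
\item $M_{a,y'}(i,j)>0$, and
$M_{a,y'}(i,j)\ge\lambda\sum_{j'\ne j}M_{a,y'}(i',j')$ for every $i'$;
\item if $j'\ne j$ and $M_{a,y'}(i',j')>0$, then $M_{a,y}(i',j')>0$.
\end{enumerate}
\end{definition}
An instance with $Kp>1$ is $b$-confirmable, with $y'=j$, as soon as
$b\ge1/(Kp-1)$ and $b\ge1/(p\min_{ij}C_{ij})$. A revealing POMDP in the sense of
\cite{acl} is the case where the sums in (C1) vanish.

Throughout, $\Gamma$ denotes $b^{2^{c_0n}}$ for an absolute constant $c_0$, which
may increase from one occurrence to the next. Thus $\Gamma$ depends only on $n$
and $b$.

\begin{theorem}\label{t:vi}
In a $b$-confirmable POMDP, let $g$ be a value function with $g\le\cB g$, and let
$W=\lim_t\cB^tg$. Then, for all $N\ge1$ and $x\in\Delta(S)$,
\[
0\le W(x)-\cB^Ng(x)\le\Gamma N^{-1/\Gamma}.
\]
\end{theorem}
The proof is in Section \ref{s:vi}. Taking $g(x)$ to be the mass on an absorbing
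target shows that $(\Gamma/\eps)^\Gamma$ steps suffice to come within $\eps$ of
the best reachability probability.

For average rewards, maximizing the reward over $N$ steps is not the right
procedure, because a risk that is tolerable for $N$ steps can be fatal when
repeated forever. We therefore constrain the supports. Call a family
$\cF\ne\{\emptyset\}$ of subsets of $S$ \emph{viable} if it is nonempty and
closed under subsets, and if each $T\in\cF$ has an action $a$ with
$T\cdot(a,y)\in\cF$ for all $y$. Let $\Sigma_T$ be the set of deterministic
$N$-step strategies whose words satisfy $T\cdot u_{\le t}\in\cF$ for all $t$.
Define
\begin{gather*}
\gamma_N(\cF)=\min_{\emptyset\ne T\in\cF}\ \min_{x\in\Delta(T)}\
\max_{\sigma\in\Sigma_T}\ \frac1N\,\mathbb E\sum_{t<N}r(s_t,a_t),\\
g_N(x)=\max_{\cF\text{ viable},\ T\in\cF}\gamma_N(\cF)\,x(T),
\qquad U_N=\cB^Ng_N.
\end{gather*}
By the minimax theorem, each nonempty $T\in\cF$ has a mixture over $\Sigma_T$
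with expected average reward at least $\gamma_N(\cF)$ from every state of $T$.

The controller $\sigma_N$ first plays an optimal strategy for $\cB^Ng_N(x)$, and
then picks a pair $(\cF,T)$ attaining $g_N$ at its belief. From then on it works
in blocks of $N$ steps. It plays the mixture for $T$, sees a word $u$, and
replaces $T$ by $T\cdot u$. If $T$ becomes empty, it acts arbitrarily.

\begin{theorem}\label{t:avg}
In a $b$-confirmable POMDP, for all $N\ge1$ and $x\in\Delta(S)$,
\[
U_N(x)\le G(\sigma_N,x)\le V(x)\le U_N(x)+\Gamma N^{-1/\Gamma}.
\]
For rational data and $\eps\in(0,1)$, the value $V(x)$ can be computed to within
$\eps$ in time $(2/\eps)^\Gamma$ times a polynomial in the input size.
\end{theorem}
The proof is in Section \ref{s:avg}.

\subsection{Control with an Estimated Confusion Matrix}
\begin{theorem}\label{t:est}
Let $M$ and $\hat M$ be $b$-confirmable POMDPs with the same rewards and the same
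zero entries. Suppose that
$\sum_{y,j}|M_{a,y}(i,j)-\hat M_{a,y}(i,j)|\le\xi$ for all $i,a$, where
$0<\xi\le1$. Let $\hat\sigma_N$ be the controller designed for $\hat M$ with
$N=\lceil\xi^{-1/2}\rceil$. Then, for $x\in\Delta(S)$,
\[
|V(x)-\hat V(x)|\le\Gamma\xi^{1/\Gamma},\qquad
G(\hat\sigma_N,x)\ge V(x)-\Gamma\xi^{1/\Gamma},
\]
where $G$ and $V$ refer to $M$, and $\hat V$ to $\hat M$.
\end{theorem}
The proof is in Section \ref{s:est}. If $Kp>1$, all matrices $\hat C$ near $C$
meet the hypotheses with a common $b$, and $\xi$ can be taken to be the largest
$\ell_1$ error in a row of $\hat C$. Any estimator of $C$ with a polynomial error
rate therefore yields long-run control with a polynomial error rate.

\subsection{Failure at the Threshold}
\begin{theorem}\label{t:hard}
Fix a rational $p\in(0,1/2]$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm distinguishes $V(x)>0.99$ from $V(x)<0.7$ for MDPs with sensor
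$C^{1/p}$ and transition probabilities in $\{0,p,\frac12,1-p,1\}$.
\item For every fixed rational $\rho\in(0,1)$, the same gap problem is
undecidable for rational MDPs with a symmetric sensor of error probability
$\rho$.
\item There is a five-state MDP with transition probabilities in
$\{0,p,1-p,1\}$ whose value under $C^K$ is $1/(2-p)$ for $K=1/p$, and $1$ for
$K>1/p$. For every $\xi>0$, no single strategy is within $1/10$ of optimal for
all $K\in[1/p,1/p+\xi]$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{s:hard}.

\section{Proofs}
A \emph{path along} a word $u$ of length $t$ is a sequence $s_0,\dots,s_t$ with
$M_{u_l}(s_{l-1},s_l)>0$ for all $l$. Replacing each observation by a confirming
one gives a word $u'$ that \emph{confirms} the path. For any state $s$, every
deterministic strategy generates a word that confirms some path from $s$: at each
step, choose a transition under the strategy's action and feed the strategy a
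confirming observation. Put $\kappa=n+b$, and call $x\ne0$ \emph{anchored at $s$}
if $|x|\le\kappa x_s$.

\begin{lemma}\label{l:conf}
Let $u'$ confirm a path $s_0,\dots,s_t$ along $u$. Let $x_{s_0}>0$ and
$x'=xM_{u'}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\supp(x)\cdot u'_{\le l}\subseteq\supp(x)\cdot u_{\le l}$ for all $l$;
\item the mass of $x'$ outside $\{s_0\}\cdot u'$ is at most
$\lambda^{-t}(|x|/x_{s_0})\,x'_{s_t}$;
\item if $x$ is anchored at $s_0$, then $x'$ is anchored at $s_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction from (C2), since $s_l$ belongs to both sets. Let
$m=M_{u'_l}(s_{l-1},s_l)$. In step $l$, the mass at the current path state is
multiplied by at least $m$. By (C1), each state sends at most $m/\lambda$ times
its mass to states other than $s_l$. Mass outside $\{s_0\}\cdot u'_{\le l}$ comes
only from mass outside $\{s_0\}\cdot u'_{\le l-1}$, which gives (b). If the ratio
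of total mass to path-state mass is at most $\kappa$ before the step, it is at
most $1+\kappa/\lambda\le\kappa$ after it, which gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:vi}}\label{s:vi}
The sequence $\cB^tg$ increases, and its limit $W$ is a value function with
$W=\cB W$. Put $\eta=1/N$ and $f=\frac1N\sum_{t<N}\cB^tg$. Then
\begin{equation}\label{e:super}
g\le f\le\cB^Ng\le W,\qquad \cB f(x)\le f(x)+\eta|x|,
\end{equation}
so it suffices to bound $W-f$. Let $\Lambda$ be the compact set of
$\alpha\in[0,1]^n$ with $x\alpha\le W(x)$ for all $x\ge0$. Then
$W(x)=\max_{\alpha\in\Lambda}x\alpha$. For nonempty $T\subseteq S$, define
\[
w_T=\min_{\Delta(T)}W,\qquad v_T=\min_{\Delta(T)}f .
\]
Every $\alpha\in\Lambda$ satisfies $\min_{j\in T}\alpha_j\le w_T$. Scalar
functions, including the absolute value, act on columns coordinatewise.

We first reduce the comparison of $W$ and $f$ to these finitely many numbers. If
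some $w_T-v_T$ is large, we then construct a finite set of beliefs from which
every action either stays in their cone or loses value. This forces $W$ to be
smaller there than it is. That last step is in the spirit of the deflation of end
components in \cite{kkkw}.

\paragraph{Step 1: a comparison inequality.} Put $\eta_1=12n\,\eta^{1/(8b^2)}$.

\begin{lemma}\label{l:comp}
Let $\varphi:[0,1]\to\mathbb R$ be convex with slopes in $[0,1]$, and suppose
that $\varphi(w_T)\le v_T$ for all $T$. Then
$x\varphi(\alpha)\le f(x)+\eta_1|x|$ for all $x\ge0$ and $\alpha\in\Lambda$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\frac14\log_b(1/\eta)\rfloor$ and $\zeta=n\lambda^{-J}$. Since
$\ln\lambda\ge1/(2b)$, we have $6\zeta\le\eta_1$. Since $\varphi\le2$, we may
assume $\zeta<1$. From $\eta\le b^{-4J}$ and $2\lambda^3\le b^3$ we get
$J\eta\le\zeta^3b^{-J}/n$.

Put $\psi(t)=\varphi(t)+\zeta t^2$ and $F(x,\alpha)=x\psi(\alpha)-f(x)$. Let
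$(x,\alpha)$ attain the maximum $F^*$ of $F$ on $\Delta(S)\times\Lambda$. It is
enough to show $F^*\le6\zeta$. There are slopes $c_i\ge0$ with
\[
\psi(t)\ge\psi(\alpha_i)+c_i(t-\alpha_i)+\zeta(t-\alpha_i)^2\qquad(0\le t\le1).
\]
Let $\tilde x_i=c_ix_i$. As $W=\cB^JW$, there are a $J$-step strategy and vectors
$\alpha^u\in\Lambda$, indexed by its words, with
$\sum_u\tilde xM_u\alpha^u=W(\tilde x)\ge\tilde x\alpha$. Apply the last display
at $t=\alpha_j^u$ and sum with weights $x_iM_u(i,j)$. The linear terms have a
nonnegative sum. Since $\sum_uf(xM_u)\le f(x)+J\eta$, we obtain
\[
\sum_u\bigl[F^*|xM_u|-F(xM_u,\alpha^u)\bigr]
+\zeta\sum_{u,i,j}x_iM_u(i,j)(\alpha^u_j-\alpha_i)^2
\le J\eta\le\frac{\zeta^3b^{-J}}n .
\]
Every term on the left is nonnegative.

Choose $s$ with $x_s\ge1/n$, and a word $u$ of the strategy that confirms a path
from $s$. Put $T=\{s\}\cdot u$ and $x'=xM_u/|xM_u|$. For $j\in T$ we have
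$x_sM_u(s,j)\ge b^{-J}/n$. Hence $|\alpha^u_j-\alpha_s|\le\zeta$ on $T$, and
$F(x',\alpha^u)\ge F^*-\zeta$. It follows that $\alpha_j^u\le w_T+2\zeta$ on $T$,
so $\varphi(\alpha^u_j)\le v_T+2\zeta$ there. Lemma \ref{l:conf}(b) gives
$x'(S\setminus T)\le\zeta$, and monotonicity gives $f(x')\ge v_Tx'(T)$. Therefore
$F(x',\alpha^u)\le2\zeta+2\zeta+\zeta$, and $F^*\le6\zeta$.
\end{proof}

Let $D=\max_T(w_T-v_T)$. Taking $\varphi(t)=t-D$ gives $W\le f+D+\eta_1$ on
$\Delta(S)$. It remains to prove $D\le\Gamma\eta^{1/\Gamma}$, and we assume
$D>0$.

On $[1-D/2,1]$, the function $t\mapsto\max_T(tw_T-v_T)$ is at least $D/2$ and has
fewer than $2^n$ affine pieces. So a single set $T^*$ attains the maximum on a
subinterval $[\theta-\delta,\theta+\delta]$, where $\delta=D/2^{n+2}$. Write
$w=w_{T^*}$ and $v=v_{T^*}$. Then $w-v\ge D/2\ge4\delta$, and
\[
\varphi(t)=v+\theta(t-w)+\delta|t-w|
\]
satisfies the hypotheses of Lemma \ref{l:comp}. Define the \emph{excess}
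$E(x)=f(x)-v|x|$, which is homogeneous, subadditive and $1$-Lipschitz. For
$\alpha\in\Lambda$ and $\beta=\alpha-w\mathbf 1$, the lemma gives
\begin{equation}\label{e:kink}
\theta\,x\beta+\delta\,x|\beta|\le E(x)+\eta_1|x| .
\end{equation}
The term $\delta\,x|\beta|$ will absorb small relative errors in $x$.

\paragraph{Step 2: a gap between scales.}
For $s\in T$, let $E_{s,T}$ be the minimum of $E$ over the $x\in\Delta(T)$
anchored at $s$. Put
\[
L=n3^n,\qquad m=(n+1)2^n,\qquad \Gamma_0=12\kappa b^L,\qquad
\tau_0=\sqrt{\eta_1},\qquad \tau_{l+1}=\Gamma_0\tau_l^{1/\Gamma_0}.
\]
For $l\le m$ we have
$\tau_l\le\Gamma_0^2\tau_0^{1/\Gamma_0^l}\le\Gamma\eta^{1/\Gamma}$. If one of
these $\tau_l$ is at least $1$, the theorem is trivial, so assume otherwise. Then
they increase. There are fewer than $m$ numbers of the form $w-w_T$ or $E_{s,T}$,
so some interval $(\tau,\tau']=(\tau_l,\tau_{l+1}]$ with $l<m$ contains none of
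them. Note that $\eta\le\eta_1\le\tau^2$ and $\sqrt\tau\le\tau'<1$.

Call $a$ \emph{safe on $T$} if $w_{T'}\ge w-\tau$ for every nonempty
$T'=T\cdot(a,y)$. If $a$ is unsafe, the gap gives $w_{T'}<w-\tau'$ for one such
$T'$. A word $u$ is \emph{safe from $T$} if its $l$th action is safe on
$T\cdot u_{\le l-1}$ for every $l$. Safety passes to subsets of $T$.

Let $a$ be safe on $\supp x$. Since $v_{T'}\ge\varphi(w_{T'})\ge v-\tau$, each
$E(xM_{a,y})$ is at least $-\tau|xM_{a,y}|$. By \eqref{e:super}, their sum is at
most $E(x)+\eta|x|$. So each is at most $E(x)+2\tau|x|$, and by induction
\begin{equation}\label{e:prop}
E(xM_u)\le E(x)+2\tau|u|\,|x|\qquad\text{if $u$ is safe from $\supp x$.}
\end{equation}

\paragraph{Step 3: shrinking supports.}
Call a pair $(s,T)$ \emph{good} if $E_{s,T}\le\tau$, or equivalently
$E_{s,T}\le\tau'$. Call a minimizer for a good pair a \emph{witness}. The next
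lemma repeats a loop to remove unwanted mass, a device familiar from
probabilistic automata \cite{go}.

\begin{lemma}\label{l:good}
Let $(s,T)$ be good, let $u$ be safe from $T$, and let $j\in\{s\}\cdot u$.
\begin{enumerate}[label=(\alph*)]
\item The pair $(j,T\cdot u)$ is good.
\item If $|u|=L$, the pair $(j,\{s\}\cdot u)$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By induction along a path, we may assume $|u|=1$. Let $x$ be a witness and
let $u'$ confirm the transition from $s$ to $j$. By Lemma \ref{l:conf}, the
vector $xM_{u'}$ is anchored at $j$ and supported in $T\cdot u$. Its mass is at
least $1/(\kappa b)$, and its excess is at most $3\tau$ by \eqref{e:prop}. Hence
$E_{j,T\cdot u}\le3\kappa b\tau\le\tau'$.

(b) Fix a path $s_0,\dots,s_L$ from $s$ to $j$ along $u$. The triples
$(s_l,\{s\}\cdot u_{\le l},T\cdot u_{\le l})$ take at most $n3^n=L$ values, so
one of them, say $(s',R,T')$, occurs twice. The word $q$ between the two
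occurrences is safe from $T'$, carries a path from $s'$ to $s'$, and satisfies
$R\cdot q=R$ and $T'\cdot q=T'$. By (a), the pair $(s',T')$ has a witness $x$.

Let $t$ be the largest multiple of $|q|$ not exceeding $\frac16\log_b(1/\tau)$.
Repeat the loop for $t$ steps, and let $u'$ confirm the resulting path. By Lemma
\ref{l:conf}(a), the word $u'$ is safe from $\supp x$, and
$\{s'\}\cdot u'\subseteq R$. The restriction of $xM_{u'}$ to $R$ is anchored at
$s'$ and has mass at least $b^{-t}/\kappa$. By \eqref{e:prop} and Lemma
\ref{l:conf}(b),
\[
E_{s',R}\le(2t+1)\tau\kappa b^t+\kappa\lambda^{-t}
\le\kappa\sqrt\tau+\kappa b^L\tau^{1/(12b^2)}\le\tau'.
\]
Thus $(s',R)$ is good. Applying (a) to the rest of $u$ completes the proof.
\end{proof}

Call a nonempty set $T$ \emph{good} if $(s,T)$ is good for all $s\in T$.
Averaging witnesses then gives $x^T\in\Delta(T)$ with $E(x^T)\le\tau$ and
$x^T_s\ge1/(n\kappa)$ for all $s\in T$. Suppose $T$ is good and $u$ is safe from
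$T$. By Lemma \ref{l:good}, the set $T\cdot u$ is good or empty. If $|u|=L$, the
same holds for $\{s\}\cdot u$ for each $s\in T$.

\paragraph{Step 4: a finite set of beliefs.} Put
\[
c=\frac{b^{-L}}{n\kappa},\qquad \ell=\lceil c^{-1}\ln(4/\delta)\rceil,\qquad
k=(\ell+1)L .
\]
Let $Z$ be the set of nonzero vectors $e_sM_u$ such that $k\le|u|<k+L$, the word
$u$ is safe from $\{s\}$, and $\{s\}\cdot u_{\le L}$ is good.

\begin{lemma}\label{l:Z}
Let $z\in Z$.
\begin{enumerate}[label=(\alph*)]
\item If $a$ is safe on $\supp z$, each $zM_{a,y}$ is a nonnegative combination
of elements of $Z$.
\item There is an $x$ with $(1-\delta/4)z\le x\le z$ and $E(x)\le6k\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z=e_sM_u$. Part (a) is immediate unless the extended word has length
$k+L$. In that case, write it as $u_{\le L}u''$, so that
$zM_{a,y}=\sum_iM_{u_{\le L}}(s,i)\,e_iM_{u''}$. The word $u''$ is safe from the
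good set $\{s\}\cdot u_{\le L}$. By Lemma \ref{l:good}(b), every nonzero
$e_iM_{u''}$ with $i$ in that set belongs to $Z$.

For (b), we split off a fixed fraction of the mass in each block of $L$ steps, as
in Doeblin's minorization argument. Let $z^l=e_sM_{u_{\le(l+1)L}}$ for
$0\le l\le\ell$. Each $z^l$ has good support. We construct $x^l\ge0$ with
\[
0\le z^l-x^l\le(1-c)^lz^l,\qquad E(x^l)\le3lL\tau,
\]
starting from $x^0=0$. Let $q$ be the next block. For $i\in\supp z^l$, the set
$R_i=\{i\}\cdot q$ is good or empty. Put $x^\emptyset=0$. The positive entries of
$e_iM_q$ lie in $[b^{-L},1]$, so $c\,e_iM_q\le b^{-L}x^{R_i}\le e_iM_q$. Define
\[
x^{l+1}=x^lM_q+\sum_{i\in\supp z^l}(z^l_i-x^l_i)\,b^{-L}x^{R_i}.
\]
Then $0\le z^{l+1}-x^{l+1}\le(1-c)(z^l-x^l)M_q$. Subadditivity and
\eqref{e:prop} give $E(x^{l+1})\le E(x^l)+2L\tau+\tau$. Finally, multiply
$x^\ell$ by the matrices of the remaining pairs of $u$, and use \eqref{e:prop}
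once more.
\end{proof}

\paragraph{Step 5: bounding $D$.} Suppose, for a contradiction, that
\begin{equation}\label{e:contra}
\delta\,b^{-2k}\tau'\ge20nk\tau .
\end{equation}

We first show that $Z\ne\emptyset$. Let $x^*\in\Delta(T^*)$ have $f(x^*)=v$, so
that $E(x^*)=0$ and $W(x^*)\ge w$. Let $T_0=\{i:x^*_i\ge\tau/(2n)\}$, and let $s$
be a largest coordinate of $x^*$. Restricting $x^*$ to $T_0$ removes mass at most
$\tau/2$, so $(s,T_0)$ is good. Consider the strategy from $x^*$ that always
plays an action attaining $W=\cB W$. Fix $l\le k$. For each of its words $u$ of
length $l$, choose $\alpha^u\in\Lambda$ attaining $W(x^*M_u)$, and put
$\beta^u=\alpha^u-w\mathbf1$. Then $\sum_ux^*M_u\beta^u=W(x^*)-w\ge0$. Summing
\eqref{e:kink} and using \eqref{e:super},
\[
\delta\sum_ux^*M_u|\beta^u|\le l\eta+\eta_1\le2k\tau^2 .
\]
If the $l$th action of some word $u$ were unsafe on $T_0\cdot u_{\le l-1}$, there
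would be a word $u'$ and a state $j\in T_0\cdot u'$ with $\beta^{u'}_j<-\tau'$.
The left side would then be at least $\delta b^{-k}\tau\tau'/(2n)$, contrary to
\eqref{e:contra}. So all words of length $k$ of this strategy are safe from
$T_0$. Choose one with $e_sM_u\ne0$. By Lemma \ref{l:good}(b), this vector
belongs to $Z$.

Next, we show that unsafe actions lose value. Let $z\in Z$, let $x$ be given by
Lemma \ref{l:Z}(b), and let $a$ be unsafe on $\supp z$. Choose
$\alpha^y\in\Lambda$ attaining $W(zM_{a,y})$, and put
$\beta^y=\alpha^y-w\mathbf1$. Since $0\le z-x\le\delta z/4$, inequalities
\eqref{e:kink} and \eqref{e:super} give
\[
\sum_yzM_{a,y}\Bigl(\theta\beta^y+\frac\delta2|\beta^y|\Bigr)
\le\sum_yxM_{a,y}\bigl(\theta\beta^y+\delta|\beta^y|\bigr)
\le E(x)+\eta+\eta_1\le8k\tau .
\]
As $a$ is unsafe, $\beta^y_j<-\tau'$ for some $y$ and some
$j\in\supp(zM_{a,y})$. That entry of $zM_{a,y}$ is at least $b^{-2k}$. By
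\eqref{e:contra}, we get $\theta(\cB_aW(z)-w|z|)\le8k\tau-10k\tau$. Since
$0<\theta\le1$ and $|z|\le1$,
\begin{equation}\label{e:lose}
\cB_aW(z)\le(w-2\tau)|z| .
\end{equation}

We now prove by induction on $t$ that $\cB^tg(z)\le(w-2\tau)|z|$ for all
$z\in Z$. For $t=0$, inequality \eqref{e:contra} gives
$8k\tau\le\delta b^{-2k}\le\delta|z|$. By Lemma \ref{l:Z}(b) and
$w-v\ge4\delta$,
\[
g(z)\le f(z)\le(v+\delta/4)|z|+6k\tau\le(w-2\tau)|z| .
\]
In the induction step, safe actions are covered by Lemma \ref{l:Z}(a) and
subadditivity. Unsafe actions are covered by \eqref{e:lose} and $\cB^tg\le W$.
Letting $t\to\infty$ gives $W(z)\le(w-2\tau)|z|$ on $Z$. But the support of each
$z\in Z$ was reached by a safe action, so $W(z)\ge(w-\tau)|z|$. This is the
desired contradiction.

Thus \eqref{e:contra} fails. Using $\tau'\ge\sqrt\tau$ and $20nk\le b^{2k}$, we
get $\delta b^{-4k}<\sqrt\tau$. Since $\delta\le1/8$, we have
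$k\le3c^{-1}L\ln(1/\delta)$, and therefore
\[
\delta^{\,1+12c^{-1}L\ln b}<\sqrt\tau .
\]
The exponent is at most $\Gamma$, and $\tau\le\Gamma\eta^{1/\Gamma}$. Hence
$D=2^{n+2}\delta\le\Gamma\eta^{1/\Gamma}$, as required. \qed

\subsection{Proof of Theorem \ref{t:avg}}\label{s:avg}
If the true state lies in the set $T$ that $\sigma_N$ picks at time $N$, it lies
in the controller's current set at the start of every later block. Each block
then has expected average reward at least $\gamma_N(\cF)$. Rewards are
nonnegative, so $G(\sigma_N,x)\ge U_N(x)$.

Viability gives $g_N\le\cB g_N$, because
$x(T)\le\sum_y(xM_{a,y})(T\cdot(a,y))$. Let $W=\lim_t\cB^tg_N$. By Theorem
\ref{t:vi} and Fact \ref{f:mem}, the upper bound follows once we show
\begin{equation}\label{e:goal}
G(\sigma,x)\le W(x)+\Gamma N^{-1/\Gamma}
\end{equation}
for every deterministic finite-memory strategy $\sigma$. In memory state $q$,
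such a strategy plays $a(q)$, and on seeing $y$ it moves to a memory state $qy$.
The pairs $(q_t,s_t)$ form a finite Markov chain. Hence
$G(\sigma,x)=\sum_\cR\Prob[\text{reach }\cR]\,G_\cR$, where $\cR$ ranges over the
recurrent classes and $G_\cR$ is the stationary reward of $\cR$.

\paragraph{Step 1: the reward of a recurrent class.}
Fix $\cR$ and put $T_q=\{s:(q,s)\in\cR\}$. Then
$T_q\cdot(a(q),y)\subseteq T_{qy}$, so the subsets of the sets $T_q$ form a
viable family $\cF_\cR$. We claim that
\begin{equation}\label{e:class}
G_\cR\le\gamma_N(\cF_\cR)+\Gamma N^{-1/\Gamma}.
\end{equation}

A \emph{move} at a set $T$ consists of choosing $q$ with $T_q=T$, playing $a(q)$,
and replacing $T$ by $T_{qy}$. For $x$ supported in $T$, let $H_t(x,T)$ be the
largest expected total reward in $t$ moves, extended homogeneously in $x$. Let
$H^-$ and $H^+$ be the minimum and maximum of $H_N(x,T)$ over nonempty sets
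$T=T_q$ and $x\in\Delta(T)$. Then $H^-\le N\gamma_N(\cF_\cR)$ and
$NG_\cR\le H^+$, so it suffices to bound $H^+-H^-$.

Let $(x^-,T^-)$ attain $H^-$, and choose $s^-$ with $x^-_{s^-}\ge1/n$. By
convexity, some $(e_{s^+},T^+)$ attains $H^+$. The graph of possible transitions
between pairs $(s,T)$ under moves is strongly connected, because it is the image
of $\cR$. It has at most $d=n2^n$ vertices. So some sequence of at most $d$ moves
and observations, with word $u^1$, leads from $(s^-,T^-)$ to $(s^+,T^+)$. The
vector $x^-M_{u^1}$ has mass at least $1/\kappa_1$ at $s^+$, where
$\kappa_1=nb^d$.

Let $J=\lfloor\frac14\log_bN\rfloor$, and fix an optimal strategy for
$H_N(e_{s^+},T^+)$. Among its words of length $J$, let $u^2$ confirm a path from
$s^+$, and let $T'$ be the current set after $u^2$. Put $z=x^-M_{u^1u^2}$ and
$R=\{s^+\}\cdot u^2$. Then $|z|\ge b^{-J}/\kappa_1$, and Lemma \ref{l:conf}(b)
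gives $z(S\setminus R)\le\kappa_1\lambda^{-J}|z|$.

We bound $H_N(z,T')$ from both sides. Take a strategy of $t=|u^1u^2|$ moves from
$T^-$ that follows the moves above along $u^1u^2$, and let $T_u$ be its current
set after a word $u$. Then
\[
\sum_uH_N(x^-M_u,T_u)\le H_{N+t}(x^-,T^-)\le H^-+t .
\]
Each term is at least $H^-|x^-M_u|$, so $H_N(z,T')\le H^-|z|+d+J$.

In the other direction, the optimal strategy for $(e_{s^+},T^+)$ earns at least
$H^+-J$ in expectation after its first $J$ steps. Conditionally on the word and
the state at time $J$, it earns at most $H^+$. Each pair $(u^2,j)$ with $j\in R$
has probability at least $b^{-J}$. So the continuation after $u^2$ earns at least
$H^+-Jb^J$ from every $j\in R$. Using that continuation from $z$ gives
$H_N(z,T')\ge(H^+-Jb^J-N\kappa_1\lambda^{-J})|z|$. Together,
\[
H^+-H^-\le N\kappa_1\lambda^{-J}+Jb^J+(d+J)\kappa_1b^J\le\Gamma N^{1-1/\Gamma},
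\]
which proves \eqref{e:class}.

\paragraph{Step 2: the observations identify the class.}
Let $X_t$ be the posterior distribution of $s_t$ under $\sigma$, and let
$\pi_t(\cR)$ be the posterior probability that $(q_t,s_t)\in\cR$. This is a
bounded submartingale. Its limits $\pi_\infty(\cR)$ sum to $1$ almost surely.

Fix $J\ge1$. If $\pi_t(\cR)>0$, some state $s$ with $(q_t,s)\in\cR$ has posterior
probability at least $\pi_t(\cR)/n$. With conditional probability at least
$b^{-J}\pi_t(\cR)/n$, the next $J$ steps produce a word confirming a path from
$s$. In that event, Lemma \ref{l:conf}(b) gives
$\pi_{t+J}(\cR)\ge1-n\lambda^{-J}/\pi_t(\cR)$. By the conditional Borel--Cantelli
lemma, this happens infinitely often almost surely on $\{\pi_\infty(\cR)>0\}$. As
$J$ is arbitrary, $\pi_\infty(\cR)\in\{0,1\}$ almost surely.

Now $g_N(X_t)\ge\max_\cR\gamma_N(\cF_\cR)\pi_t(\cR)$. By Fatou's lemma,
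\[
W(x)\ge\liminf_t\mathbb E\,g_N(X_t)
\ge\sum_\cR\Prob[\text{reach }\cR]\,\gamma_N(\cF_\cR).
\]
With \eqref{e:class}, this proves \eqref{e:goal}.

\paragraph{Step 3: running time.}
Take $N=\lceil(2\Gamma/\eps)^\Gamma\rceil$. For each of the at most $2^{2^n}$
viable families, compute $\gamma_N(\cF)$ by backward induction over pairs $(x,T)$
with $x\in\Delta(T)$. Round each posterior to a grid of $\ell_1$ mesh
$\eps/(10N)$ in its simplex. Total-reward values are $N$-Lipschitz, so the error
in $\gamma_N(\cF)$ is at most $\eps/5$. The same procedure computes $\cB^Ng_N$
with a further error of at most $\eps/5$. The grids have $(nN/\eps)^{O(n)}$
points, which gives the stated time. \qed

\subsection{Proof of Theorem \ref{t:est}}\label{s:est}
The sets $T\cdot u$ are the same in both models. Under a common strategy and
initial distribution, the two laws of an $N$-step trajectory differ by at most
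$N\xi$ in $\ell_1$. So when $\hat\sigma_N$ is run on $M$, its first phase loses
at most $N\xi$, and each block started in its current set loses at most $N\xi$ in
average reward. By Theorem \ref{t:avg} for $\hat M$,
\[
V(x)\ge G(\hat\sigma_N,x)\ge\hat U_N(x)-2N\xi
\ge\hat V(x)-\Gamma\xi^{1/\Gamma}.
\]
Exchanging the two models gives $\hat V(x)\ge V(x)-\Gamma\xi^{1/\Gamma}$, and
both claims follow. \qed

\subsection{Proof of Theorem \ref{t:hard}}\label{s:hard}
We first note that Fact \ref{f:pfa} holds for automata with probabilities in
$\{0,\frac12,1\}$. Replace each random transition by a rejection sampler that
flips one fair coin for each occurrence of a new letter $\sharp$. The original
states ignore $\sharp$, sampler states are not accepting, and any other letter
read during sampling leads to a rejecting sink. An input is then accepted with
probability at most that of the original input obtained by deleting the
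$\sharp$'s. This bound is approached by inserting many $\sharp$'s after each
letter, so $\val$ is unchanged.

Take such an automaton, with states $Q$, initial state $q_0$, accepting set $Q_+$
and acceptance probabilities $\acc(u)$. The MDP has states
$Q\cup\{\mathsf{mark},\mathsf{idle},\mathsf{win},\mathsf{lose}\}$ and starts at
$\mathsf{idle}$. The states $\mathsf{win}$ and $\mathsf{lose}$ are absorbing. The
reward is $1$ at $\mathsf{win}$ and $0$ elsewhere, so the gain of a strategy is
its probability of winning. On the other states, the actions work as follows.
\begin{itemize}
\item $\mathsf{reset}$ moves to $\mathsf{mark}$ with probability $p$, and to
$q_0$ otherwise.
\item A letter of the automaton acts on $Q$ as usual and fixes $\mathsf{idle}$.
It keeps $\mathsf{mark}$ with probability $p$, and sends it to $\mathsf{idle}$
otherwise.
\item $\mathsf{check}$ sends $\mathsf{mark}$ to $\mathsf{win}$, sends
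$Q\setminus Q_+$ to $\mathsf{lose}$, and sends $Q_+\cup\{\mathsf{idle}\}$ to
$\mathsf{idle}$.
\end{itemize}
Restarting in order to compare two tiny probabilities is an idea from
\cite{fr,cl}. Here the survival probability $p$ is chosen to cancel the
information in the sensor. Write $c=1/(K+n-1)$ for the off-diagonal entry of
$C^K$. We claim that, for $K=1/p$,
\begin{equation}\label{e:formula}
V=\frac1{1+(1-p)(1-\val)} .
\end{equation}

Fix a strategy, and a history $h$ of actions and readings whose last element is
the action $\mathsf{check}$. The state just before this action can be
$\mathsf{mark}$ only if the preceding actions are $\mathsf{reset}$ followed by an
input $u$. Let $m=|u|+1$. Let $\omega$ be the probability of producing the part
of $h$ before that reset without being absorbed, multiplied by the probabilities
with which the strategy picks the later actions of $h$. Every entry of $C^K$ lies
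in $[c,Kc]$, so
\[
\Prob[h,\mathsf{mark}]\le\omega(pKc)^m=\omega c^m,\qquad
\Prob[h,Q\setminus Q_+]\ge\omega(1-p)(1-\acc(u))\,c^m .
\]
Summing over $h$ gives
\begin{equation}\label{e:ratio}
\Prob[\mathsf{lose}]\ge(1-p)(1-\val)\,\Prob[\mathsf{win}],
\end{equation}
which yields the upper bound in \eqref{e:formula}.

For the lower bound, fix $u$ and repeat the following round: play
$\mathsf{reset}$, play $u$, and play $\mathsf{check}$ if all $m$ readings were
$\mathsf{mark}$. For any $K$, a round wins with probability $(pKc)^m$ and loses
with probability $(1-p)(1-\acc(u))c^m$. The gain is therefore
\begin{equation}\label{e:round}
\frac1{1+(1-p)(1-\acc(u))(Kp)^{-m}} .
\end{equation}
Taking $K=1/p$ and the supremum over $u$ proves \eqref{e:formula}.

Part (a) follows from \eqref{e:formula} and Fact \ref{f:pfa}. For (b), the
symmetric sensor with error probability $\rho$ is $C^K$ with
$K=(1-\rho)(n-1)/\rho$. Add unreachable absorbing states until $K\ge2$, and use
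the construction with $p=1/K$.

For (c), take an automaton with one letter and a single rejecting state. By
\eqref{e:formula}, the value at $K=1/p$ is $1/(2-p)$. For $K>1/p$, the gain
\eqref{e:round} tends to $1$ as $m\to\infty$. If a strategy is within $1/10$ of
optimal at $K=1/p$, then \eqref{e:ratio} gives
$\Prob[\mathsf{lose}]\ge\frac13-\frac1{10}>\frac15$. So it loses with probability
above $1/5$ by some finite time. By continuity, this remains true for slightly
larger $K$, where the value is $1$. \qed

\section{Numerical Illustration}
We evaluate \eqref{e:round} for the five-state MDP of Theorem \ref{t:hard}(c)
with $p=1/2$. The table gives the least round length $m$ with gain at least
$0.99$, and the approximate expected number of rounds before absorption. The
entries come from the closed-form expressions above.
\begin{center}
\begin{tabular}{lccccc}
\toprule
contrast $K$ & $8$ & $4$ & $3$ & $2.2$ & $2$\\
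\midrule
value $V$ & $1$ & $1$ & $1$ & $1$ & $2/3$\\
round length $m$ & $3$ & $6$ & $10$ & $41$ & none\\
number of rounds & $27$ & $4\cdot10^3$ & $5\cdot10^6$ & $6\cdot10^{30}$ & none\\
\bottomrule
\end{tabular}
\end{center}
For each $K>2$, these strategies reach accuracy $\eps$ in time polynomial in
$1/\eps$, in agreement with Theorem \ref{t:vi}. Their exponent is
$\ln(2+8/K)/\ln(K/2)$, which diverges as $K$ decreases to the threshold.

\section{Conclusion and Future Work}
We have shown that long-run control under noisy state observation is governed by
a comparison between the contrast of the sensor and the least likely transition.
When $Kp>1$, estimating the confusion matrix and then planning is a sound
procedure, with polynomial error rates and arbitrary dynamics. When $Kp=1$,
planning is undecidable, and arbitrarily accurate estimates can be insufficient.
The threshold is a worst-case statement, and individual systems below it may well
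be easy.

We have not determined the exact complexity above the threshold. Our algorithm is
polynomial in $1/\eps$ for fixed $n$ and $b$, but triply exponential in $n$.
Confirmable POMDPs inherit EXPTIME-hardness from revealing ones, for which the
exponential-time algorithm of \cite{acl} has a better dependence on $n$ than
ours. Closing this gap is a natural next step. Other directions are sensors that
confirm a trajectory only over several steps, and controllers that must estimate
the confusion matrix during the same run in which they act.

\end{document}
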